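# Identifying Sparse Distributions from Low-Order Marginals: The Cost of Partial Identification and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $k$ binary strings is determined by its marginals of order $\lfloor\log_2 k\rfloor+1$. Learning it from estimated marginals requires a bound on how much the inversion amplifies errors. The partial identification (PID) graphs of Wigderson and Yehudayoff give the bound $k^{O(\log k)}$, while the known lower bound for their method is $k^{\Omega(\log\log k)}$. We close this gap: the optimal complexity of PID graphs is $k^{\Theta(\log k/\log\log k)}$.

We then show that the inverse problem itself is far better conditioned. Signed combinations of conjunctions amplify errors by only $k^{O(\log\log k)}$, at the smallest possible order. If the strings form a class of VC dimension $d$, marginals of order $d$ suffice and the factor is $k^{O(\log 2d)}$. These bounds yield a learning algorithm for unknown supports that tolerates adversarial errors in the marginals. They also improve the known bounds for inclusion–exclusion formulas and for coefficients of bounded sparse polynomials. Whether the amplification is always polynomial in $k$ remains open.

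## 1 Introduction

*Population recovery* is the problem of learning a distribution on a few unknown strings from incomplete or corrupted records (Dvir et al., 2012). Often the learner can estimate only *low-order marginals*, the joint frequencies of a few attributes at a time. This happens when records have arbitrary patterns of missing entries, or when a data holder releases only perturbed contingency tables.

The main obstacle is that a few attributes may not single out a string. Wigderson and Yehudayoff (2016) overcame it with *partial identification*. Each string receives a short identifier, and the masses of other strings that match this identifier are subtracted recursively. Errors accumulate along the paths of the resulting PID graph, and the number of paths is called its cost.

Three questions arise. (*c1*) How cheap can PID graphs be? The known bounds on their complexity are $k^{\Omega(\log\log k)}$ and $k^{O(\log k)}$. (*c2*) Is their cost inherent in recovery from marginals? (*c3*) Can a better inversion be carried out when the support is unknown and some masses are arbitrarily small?

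We settle (*c1*) with matching bounds, up to a constant factor in the exponent. For (*c2*), the answer is no. We start with a long identifier that isolates a string and shorten it in rounds. Each round roughly takes the square root of its length and multiplies the number of terms by at most $k^3$. For (*c3*), we combine this construction with a spectral rule that prunes candidate strings. Table 1 lists the results.

| Quantity | Earlier bound | This paper |
|---|---|---|
| (*c1*) Complexity of PID graphs | between $k^{\Omega(\log\log k)}$ and $k^{O(\log k)}$ | $k^{\Theta(\log k/\log\log k)}$ |
| (*c2*) Error amplification, order $\log k$ | $k^{O(\log k)}$ | $k^{O(\log\log k)}$ |
| (*c2*) Error amplification, order and VC dimension $d$ | $k^{O(d)}$ | $k^{O(\log 2d)}$ |
| (*c3*) Time to learn from marginals | $\mathrm{poly}(n)\,k^{O(\log k)}$ | $\mathrm{poly}(n)\,k^{O(\log\log k)}$ |

*Table 1: Bounds for $k$ strings of length $n$.*

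## 2 Related work and novel contributions

**Partial identification.** Wigderson and Yehudayoff (2016) enlarge a set of $k$ strings so that it has a PID graph of logarithmic width and cost $k^{O(\log k)}$. They also show that their method cannot do better than $k^{\Omega(\log\log k)}$; see also De et al. (2016, Section 1.1). To our knowledge, theirs is the best general bound for recovery from marginals of order $O(\log k)$.

**Independent noise.** When all coordinates are corrupted independently at a fixed rate, polynomial-time algorithms exist for erasures (Moitra and Saks, 2013) and for bit flips (De et al., 2016). The latter improves a $k^{O(\log\log k)}$ algorithm of Lovett and Zhang (2015). These methods use statistics of the entire record and do not work from low-order marginals alone. In particular, Lovett and Zhang first filter out distant strings. Without that filter, their interpolation bound is $k^{O(\log k)}$.

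**Priors over VC classes.** Smolensky (1997) showed that polynomials of degree $d$ span all functions on a class of VC dimension $d$. Yang et al. (2013, 2015) showed that $d$ examples per task identify a prior over such a class. Their stability factor on $n$ points is $n^{O(d)}$, which becomes $k^{O(d)}$ once redundant coordinates are removed.

**Inclusion–exclusion and sparse polynomials.** For $n$ sets with $k$ nonempty Venn regions, Goaoc et al. (2015) construct an inclusion–exclusion formula with $k^{O(\log^2 n)}$ terms and coefficients $\pm1$. They also show that the absolute values of the coefficients may have to sum to $k^{2-\varepsilon}$. Knop et al. (2021) bound the coefficients of Boolean-valued polynomials with $k$ monomials by $n^{\operatorname{polylog}k}$.

**Novelties.** We determine the complexity of PID graphs and separate it from the complexity of recovery from marginals. The lower bound arranges the superimposed codes of Kautz and Singleton (1964) in a tree. Our upper bounds build on the halving idea of Wigderson and Yehudayoff. Treating frequent and rare variables differently is also familiar from Fredman and Khachiyan (1996). The new step is to shorten a conjunction only partially, at polynomial cost, and then iterate.

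## 3 Preliminaries and notation

We write $\log$ for the base-two logarithm. A *literal* is one of the functions $x_i$ or $1-x_i$ on $\{0,1\}^n$. A *conjunction* $Q$ is a product of literals on distinct coordinates, and its *width* $|Q|$ is the number of these literals. The empty conjunction is the constant $1$. A *signed sum* is a sum of terms $\pm Q$, with repetitions allowed.

For $f:\{0,1\}^n\to\mathbb R$, define
$$f(Q)=\sum_u f(u)Q(u),\qquad \|f\|_{(w)}=\max_{|Q|\le w}|f(Q)|.$$
For distributions, $\|\pi-\pi'\|_{(w)}$ is the largest difference between entries of their marginals of order at most $w$. We call $f$ *$k$-sparse* if its support has at most $k$ strings.

The *VC dimension* of $V\subseteq\{0,1\}^n$ is the largest size of a set of coordinates on which $V$ realizes every pattern. It is at most $\log|V|$.

**Definition 3.1** (Wigderson and Yehudayoff, 2016). Assign a set $S_v\subseteq[n]$ to each $v\in V$. The *imposters* of $v$ form the set $I(v)$ of strings in $V\setminus\{v\}$ that agree with $v$ on $S_v$. The *PID graph* has an edge $u\to v$ whenever $u\in I(v)$. Its *width* is $\max_v|S_v|$. If it is acyclic, its *cost* is $\max_v\operatorname{cost}(v)$, where
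$$\operatorname{cost}(v)=1+\sum_{u\in I(v)}\operatorname{cost}(u).$$
Otherwise, its cost is infinite.

**Recovery by substitution.** Let $Q_v$ test agreement with $v$ on $S_v$. If $\pi$ is supported on $V$, then
$$\pi(v)=\pi(Q_v)-\sum_{u\in I(v)}\pi(u).$$
An error of $\tau$ in the marginals therefore causes an error of at most $\tau\operatorname{cost}(v)$ in $\pi(v)$.

The method may first add strings to $V$. Let $\operatorname{Cost}(k,w)$ be the least number such that every set of at most $k$ strings has a superset with a PID graph of width at most $w$ and at most that cost.

Under bit flips at a fixed rate, estimating a conjunction of width $w$ introduces a further factor $2^{\Theta(w)}$. The *complexity of PID graphs* is therefore measured by
$$\Gamma(k)=\min_w\,2^w\operatorname{Cost}(k,w).$$

## 4 Theoretical framework for identification from marginals

We first determine the cost of PID graphs and then construct cheaper signed identifiers. All proofs are in Section 8.

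**Optimal PID graphs.** Our first main result answers (*c1*).

**Theorem 4.1.** *Let $k\ge4$.*

1. *For every $b\ge2$, every set of at most $k$ strings has a PID graph of width at most $b\log k$ and cost at most $k^{\log k/\log b}$. No strings need to be added.*
2. *For every integer $w$ with $\log k\le w\le k^{1/27}$,*
$$\operatorname{Cost}(k,w)\ge k^{\log k/(108\log w)}.$$

*Consequently, $\operatorname{Cost}(k,w)=k^{\Theta(\log k/\log w)}$ for $\log^2k\le w\le k^{1/27}$, and*
$$\Gamma(k)=k^{\Theta(\log k/\log\log k)}.$$

The lower bound holds however many strings are added. It concerns the number of paths, so it leaves room for other ways of inverting marginals.

**Shortening a conjunction.** The next lemma trades width for the number of terms.

**Lemma 4.2.** *Let $Q$ have width $m$, and let the strings in $V$ have at most $N$ distinct restrictions to the variables of $Q$. For every $b\ge2$, the conjunction $Q$ agrees on $V$ with a signed sum of at most*
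$$N^2\exp(m/b^2)$$
*conjunctions, each of width at most*
$$\frac{\ln N}{\ln\bigl(b/(b-1)\bigr)}\le b\ln N.$$

Thus, width $b^2\ln N$ can be reduced to $b\ln N$ with $N^3$ terms. Since this cost does not depend on $b$, iteration gives our second main result.

**Theorem 4.3.** *Let $V\subseteq\{0,1\}^n$ have at most $k$ strings, where $k\ge3$, and let $b\ge2$. Let $T$ be the least positive integer with $b^{2^T}\ln k\ge\min\{n,k\}$. For each $v\in V$, there is a signed sum $\psi_v$ such that*
$$\psi_v(u)=\mathbf 1[u=v]\qquad\text{for all }u\in V.\tag{1}$$
*It has at most $k^{3T}$ terms, each of width at most $\ln k/\ln(b/(b-1))$, and can be constructed with $\mathrm{poly}(n,k^T)$ operations.*

*In particular, $b=2$ gives width at most $\log k$ and at most $k^{3\lceil\log\log k\rceil}$ terms.*

For $\log^2k\le w\le k^{1/27}$, taking $b=w/\ln k$ gives $k^{O(\log(\log k/\log w))}$ terms of width at most $w$. Throughout this range, the exponent is at most logarithmic in the optimal exponent for PID graphs.

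**Dependence on the VC dimension.** A class of small VC dimension has few restrictions to a short conjunction, so the later rounds become cheaper.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. If $V$ has at most $k$ strings and VC dimension $d\ge1$, then, for each $v\in V$, equation (1) holds for a signed sum of at most $k^{C\log 2d}$ conjunctions of width at most $d$.*

**Stability of recovery.** Summing (1) against a difference of two distributions turns these constructions into stability bounds. For $k\ge2$, put
$$L=\lfloor\log 2k\rfloor,\qquad W=(2k)^{3\lceil\log\log 2k\rceil}.\tag{2}$$

**Corollary 4.5.** *Any two $k$-sparse distributions satisfy*
$$\|\pi-\pi'\|_1\le 2kW\,\|\pi-\pi'\|_{(L)}.$$
*If both are supported on a class of at most $k$ strings and VC dimension $d\ge1$, then*
$$\|\pi-\pi'\|_1\le k^{1+C\log 2d}\,\|\pi-\pi'\|_{(d)}.$$

**Remark 4.6.** Neither order can be reduced. The uniform distributions on the even and odd strings in $\{0,1\}^j$ each have $2^{j-1}$ atoms, and they have the same marginals of order $j-1$.

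Some dependence on $k$ is also necessary. The point mass at zero and the uniform distribution on $k$ unit vectors have disjoint supports, but their difference satisfies $\|\pi-\pi'\|_{(w)}\le w/k$.

## 5 Algorithmic implementation

**Constructing the identifiers.** Algorithm 1 implements Lemma 4.2. It keeps a literal if that literal excludes many of the remaining strings. Otherwise, it expands the literal as $\ell=1-(1-\ell)$.

> **Algorithm 1:** $\mathrm{Shorten}(R,j)$, for fixed $V$, $b$ and $Q=\ell_1\cdots\ell_m$
>
> 1. Set $A=\{u\in V:R(u)=1\}$. If $A$ is empty, return the empty sum.
> 2. If $j>m$, return $R$.
> 3. If $\ell_j$ vanishes on at least $|A|/b$ strings of $A$, return $\mathrm{Shorten}(R\ell_j,j+1)$.
> 4. Otherwise, return $\mathrm{Shorten}(R,j+1)-\mathrm{Shorten}(R(1-\ell_j),j+1)$.

**Finding the support.** Following Dvir et al. (2012), we extend candidate prefixes one coordinate at a time. Pruning requires care, because an identifier may take large values on light strings that were discarded earlier.

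We therefore use the second-moment matrix of the identifiers. Discarded strings contribute positive semidefinite terms to this matrix, so they cannot hide a heavy candidate. Its rank limits how many candidates survive. The resulting score is a regularized form of the spectral statistic of Capon (1969).

In Algorithm 2, $\widehat{\mathbb E}$ evaluates a signed sum by replacing each $\pi(Q)$ with its estimate.

> **Algorithm 2:** Recovery from marginals
>
> 1. Set $a=1/(k+1)$, $\eta=\varepsilon/(4k^2W)$ and $\lambda=a\eta/4$. Let $K_0$ contain the empty prefix.
> 2. For $j=1,\dots,n$:
>    - Construct the identifiers $\psi_v$ of $V_j=K_{j-1}\times\{0,1\}$ by Theorem 4.3 with $b=2$.
>    - Form the symmetric matrix $\widehat M_{vv'}=\widehat{\mathbb E}[\psi_v\psi_{v'}]$.
>    - Set $K_j=\{v\in V_j:\ 1-\lambda[(\widehat M+\lambda I)^{-1}]_{vv}\ge1-a/2\}$.
> 3. Construct the identifiers of $K_n$. Return $\widehat\pi(v)=\widehat{\mathbb E}[\psi_v]$ on $K_n$, and zero elsewhere.

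**Theorem 5.1.** *Let $\pi$ be an unknown $k$-sparse distribution, with $k\ge2$, and let $\varepsilon\in(0,1)$. Suppose that, for every conjunction of width at most $2L$, an oracle returns $\pi(Q)$ with an arbitrary error of magnitude at most*
$$\tau=\frac{\varepsilon}{2^{10}k^5W^3}=\varepsilon\,k^{-O(\log\log k)}.$$
*Then Algorithm 2 returns a $k$-sparse function with $\|\widehat\pi-\pi\|_1\le\varepsilon$. It uses $\mathrm{poly}(n)\,k^{O(\log\log k)}$ queries and arithmetic operations.*

No lower bound on the nonzero masses is assumed, which answers (*c3*).

## 6 Applications

**Dependent corruptions.** Theorem 5.1 applies whenever short conjunctions can be estimated. In both models below, the records are i.i.d. and the corruption is independent of the underlying string.

**Corollary 6.1.** *A $k$-sparse distribution can be learned to $\ell_1$ error $\varepsilon$, with probability at least $1-\delta$, from*
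$$H\,k^{O(\log\log 2k)}\,\varepsilon^{-2}\log(2n/\delta)$$
*records, in time polynomial in this number and $n$, in either of the following models.*

1. *Entries are hidden by an unknown random mask that reveals each set of at most $2L$ coordinates with probability at least $\gamma$. Here $H=1/\gamma$.*
2. *Each entry is flipped with known probability $(1-\rho)/2$, where $0<\rho\le1$, and the flips are $2L$-wise independent. Here $H=\rho^{-4L}$.*

**Sparse polynomials and inclusion–exclusion.** The same identifiers control the coefficients of sparse interaction models of any degree. They also bear on the question of Goaoc et al. (2015), and on the extremal problem for Möbius functions of lattices recorded by Stanley (2012, exercises of Chapter 3).

**Corollary 6.2.** *Let $k\ge3$ and $B=k^{1+3\lceil\log\log k\rceil}$.*

1. *If a real multilinear polynomial $p$ has at most $k$ monomials, every coefficient has magnitude at most $B\max_x|p(x)|$. The maximum need only range over $x\in\{0,1\}^n$ with at most $\log k$ zeros.*
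2. *Suppose the Venn diagram of $F_1,\dots,F_n$ has at most $k-1$ nonempty regions inside their union. Then there are integers $\alpha_I$ with $\sum_I|\alpha_I|\le B$ and*
$$\mathbf 1_{\bigcup_iF_i}=\sum_{1\le|I|\le\log k}\alpha_I\,\mathbf 1_{\bigcap_{i\in I}F_i}.$$
3. *The Möbius function of a lattice with at most $k$ elements satisfies $|\mu(\hat0,\hat1)|\le B$.*

Part 2 has a smaller coefficient sum than the bound of Goaoc et al., although its coefficients need not be $\pm1$.

## 7 Conclusion

We determined the complexity of partial identification to be $k^{\Theta(\log k/\log\log k)}$. This cost is not inherent in recovery from marginals. Signed identifiers reduce the error amplification to $k^{O(\log\log k)}$, and to $k^{O(\log 2d)}$ on classes of VC dimension $d$. The general bound can be attained without knowing the support.

Two questions remain. First, we do not know whether the factor in Corollary 4.5 can always be made polynomial in $k$. A positive answer would also give polynomial bounds throughout Corollary 6.2. Second, Algorithm 2 uses marginals of order $2L$, and it would be useful to obtain the same running time at the optimal order $L$.

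## 8 Appendix: proofs and derivations

We use the following elementary inequality. For real $t\ge0$ and $0<z\le1$,
$$\sum_{j\le t}\binom mj\le z^{-t}(1+z)^m\le z^{-t}e^{zm}.\tag{3}$$
We also use the lemma of Sauer (1972): a class of VC dimension $d$ has at most $\sum_{j\le d}\binom mj$ restrictions to any $m$ coordinates.

### 8.1 Proof of Theorem 4.1

The first step proves the upper bound. The next two prove the lower bound, and the last compares them.

**Step 1.** Let $N(v,S)$ count the strings of $V$ that agree with $v$ on $S$, including $v$. Put $\theta=1+1/b$, and choose $S_v$ attaining
$$\phi(v)=\min_{S\subseteq[n]}N(v,S)\,\theta^{|S|}.$$
The choice $S=\emptyset$ gives $1\le\theta^{|S_v|}\le\phi(v)\le k$. Since $\log(1+1/b)\ge1/b$, we have $|S_v|\le b\log k$.

Let $u\in I(v)$, and choose $i$ with $u_i\ne v_i$. Then $i\notin S_v$. Minimality gives $N(v,S_v\cup\{i\})\ge N(v,S_v)/\theta$, so
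$$N(u,S_v\cup\{i\})=N(v,S_v)-N(v,S_v\cup\{i\})\le(1-1/\theta)N(v,S_v).$$
Multiplying by $\theta^{|S_v|+1}$ yields $\phi(u)\le\phi(v)/b$.

The graph is therefore acyclic, and every path has at most $\log k/\log b$ edges. Each vertex has at most $k-1$ imposters. By induction, a vertex whose longest incoming path has $j$ edges has cost at most $k^j$. This proves Part 1.

**Step 2.** Choose a power of two $q$ with $w^2<q\le2w^2\le w^3$, and set
$$D=\left\lfloor\frac{\log k}{3\log q}\right\rfloor.$$
The assumptions on $w$ give $3\le D\le w$.

Let $\mathcal P$ be the set of the $q^D$ polynomials over $\mathbb F_q$ of degree less than $D$. For $a,c\in\mathbb F_q$, put $Z_{a,c}=\{g\in\mathcal P:g(a)=c\}$.

We use the coordinate set $[D]\times\mathcal P$, so a string is a sequence of $D$ subsets of $\mathcal P$. A string of *level* $j\in[D]$ has the form
$$(Z_1,\dots,Z_{j-1},\{g\},\emptyset,\dots,\emptyset),\tag{4}$$
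where $g\in\mathcal P$ and each $Z_i$ is one of the sets $Z_{a,c}$. Let $V$ consist of all these strings. Then
$$|V|\le q^D\sum_{j=1}^Dq^{2(j-1)}\le q^{3D}\le k.$$

**Step 3.** Consider an acyclic PID graph of width at most $w$ on any superset of $V$. Let $v$ be the string (4), with $j<D$.

At most $w$ polynomials $g'\ne g$ satisfy $(j,g')\in S_v$. Each agrees with $g$ at no more than $D-1$ field elements. Since $w(D-1)<q$, there is an $a\in\mathbb F_q$ at which all of them differ from $g$. The set $Z_{a,g(a)}$ contains $g$ and none of these polynomials.

For every $h\in\mathcal P$ with $(j+1,h)\notin S_v$, the string
$$(Z_1,\dots,Z_{j-1},Z_{a,g(a)},\{h\},\emptyset,\dots,\emptyset)$$
therefore agrees with $v$ on $S_v$. Hence $v$ has at least $q^D-w\ge q^{D-1}$ imposters of level $j+1$.

Backward induction on $j$ shows that every string of level one has cost at least $q^{(D-1)^2}$. Since $D-1\ge(D+1)/2>\log k/(6\log q)$,
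$$(D-1)^2\log q\ge\frac{\log^2k}{36\log q}\ge\frac{\log^2k}{108\log w}.$$
This proves Part 2.

**Step 4.** If $w\ge\log^2k$, apply Part 1 with $b=w/\log k\ge\sqrt w$. It gives $\operatorname{Cost}(k,w)\le k^{2\log k/\log w}$, which matches Part 2.

For the upper bound on $\Gamma(k)$, take $b=\log k/\log\log k$ with $k$ large. For the lower bound, a width $w\ge\log^2k$ already gives $2^w\ge k^{\log k}$. All smaller widths are covered by Part 2 at width $\lceil\log^2k\rceil$. ∎

### 8.2 Proof of Lemma 4.2

Replace $V$ by its set of restrictions to the variables of $Q$, so that $|V|\le N$. We analyze $\mathrm{Shorten}(1,1)$.

**Correctness.** Backward induction on $j$ shows that $\mathrm{Shorten}(R,j)$ equals $R\ell_j\cdots\ell_m$ on $V$. Lines 1–3 are immediate. Line 4 uses $R\ell_j=R-R(1-\ell_j)$.

**Width.** Follow the calls leading to one output term. Appending $\ell_j$ in line 3 multiplies $|A|$ by at most $1-1/b$. Appending $1-\ell_j$ in line 4 multiplies it by less than $1/b\le1-1/b$.

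Initially $|A|\le N$, and at an output term $|A|\ge1$. A term of width $s$ thus satisfies $N(1-1/b)^s\ge1$, which gives the width bound. For the same reason, it contains at most $\log_bN$ of the complemented literals $1-\ell_j$.

**Number of terms.** The only branching decision is whether to append $1-\ell_j$ in line 4. Each output term's path is therefore determined by the set of indices at which this was done. Applying (3) with $z=b^{-2}$ bounds the number of terms by
$$\sum_{j\le\log_bN}\binom mj\le N^2e^{m/b^2}.$$

The same count bounds the calls with nonempty $A$ at each value of $j$. The running time is therefore polynomial in the input size and this count. ∎

### 8.3 Proof of Theorem 4.3

For each $u\in V\setminus\{v\}$, choose a coordinate on which $u$ differs from $v$. The conjunction testing agreement with $v$ on these coordinates satisfies (1). Its width is at most $\min\{n,k\}$.

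Put $b_t=b^{2^t}$. The initial width is at most $b_T\ln k$. For $t=T-1,\dots,0$, apply Lemma 4.2 to every current term, with $N=k$ and parameter $b_t$.

At the start of this round, each width is at most $b_{t+1}\ln k=b_t^2\ln k$. Each term is therefore replaced by at most $k^2e^{\ln k}=k^3$ terms of width at most $b_t\ln k$. The values on $V$ do not change.

After $T$ rounds there are at most $k^{3T}$ terms. The last round has parameter $b$ and gives the stated width. The running time follows from Section 8.2.

For $b=2$, the width is at most $\ln k/\ln2=\log k$. Moreover, $T\le\lceil\log\log k\rceil$, since $\ln k\ge1$. ∎

### 8.4 Proof of Theorem 4.4

Start with the isolating conjunction from Section 8.3, whose width is at most $k$. We first reduce the width to $O(d)$ and then to $d$. Recall that $2^d\le k$.

**Step 1.** Put $r_t=k^{(3/4)^t}$. Suppose that all current terms have width at most $r_td$, as they do for $t=0$. By Sauer's lemma and (3) with $z=1/r_t$, the number of restrictions of $V$ to any one term is at most
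$$N_t=\min\{k,(er_t)^d\}.$$

If $r_t\ge2^{14}$, apply Lemma 4.2 with $b=\sqrt{r_t}$. Since $\ln(er)\le r^{1/4}$ for $r\ge2^{14}$, the new widths are at most
$$\sqrt{r_t}\,d\ln(er_t)\le r_{t+1}d.$$
Each term is replaced by at most $N_t^2e^d\le N_t^4$ terms, because $N_t\ge2^d$.

Stop when $r_t<2^{14}$. In every executed round, $er_t\le r_t^2$. The logarithm of the total number of terms is therefore at most
$$4\sum_t\log N_t\le4\log k\sum_{t\ge0}\min\{1,2d(3/4)^t\}=O(\log k\,\log 2d).$$

**Step 2.** We finish with the missing-pattern identity used by Smolensky (1997) and Yang et al. (2013). Let $Q_0$ have width greater than $d$. Choose $d+1$ of its variables and a pattern on them that no string of $V$ realizes.

Complement, one at a time, the $s\le d+1$ literals that disagree with this pattern. This produces $Q_1,\dots,Q_s$, with $Q_s=0$ on $V$. Hence, on $V$,
$$Q_0=\sum_{i=1}^s(-1)^{i-1}(Q_{i-1}+Q_i).$$
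Each $Q_{i-1}+Q_i$ is a single conjunction of width $|Q_0|-1$.

At most $2^{14}d$ rounds of this identity reduce all widths to at most $d$. They multiply the number of terms by at most
$$(d+1)^{2^{14}d}\le k^{2^{14}\log(d+1)}.$$
Together with Step 1, this proves the theorem. ∎

### 8.5 Proof of Corollary 4.5

Let $f=\pi-\pi'$, and let $V$ be the union of the two supports. Apply Theorem 4.3 with size bound $2k$ and $b=2$. For each $v\in V$,
$$|f(v)|=\Bigl|\sum_uf(u)\psi_v(u)\Bigr|\le W\|f\|_{(L)}.$$
Summing over $v$ gives the first inequality. The second follows in the same way from Theorem 4.4, with $V$ equal to the given class. ∎

### 8.6 Proof of Theorem 5.1

Let $\pi_j$ be the marginal of $\pi$ on its first $j$ coordinates. We prove by induction that $|K_j|\le k$ and that $K_j$ contains every prefix of mass at least $\eta$. Both statements hold for $j=0$.

Assume they hold for $j-1$. Then $|V_j|\le2k$. Also, $V_j$ contains every prefix of length $j$ and mass at least $\eta$, since its parent has at least the same mass.

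**Step 1.** Let $\Psi(u)=(\psi_v(u))_{v\in V_j}$, and define
$$M=\sum_u\pi_j(u)\Psi(u)\Psi(u)^\top,\qquad s_v=1-\lambda[(M+\lambda I)^{-1}]_{vv}.$$
The sum includes prefixes outside $V_j$. The matrix $M$ is positive semidefinite and has rank at most $k$. Consequently,
$$s_v\ge0,\qquad\sum_vs_v=\operatorname{tr}\bigl(M(M+\lambda I)^{-1}\bigr)\le k.\tag{5}$$

By (1), $\Psi(v)$ is the unit vector $e_v$ for $v\in V_j$. Thus $M\succeq\pi_j(v)e_ve_v^\top$. Inversion reverses the order of positive definite matrices, so whenever $\pi_j(v)\ge\eta$,
$$s_v\ge1-\frac{\lambda}{\lambda+\pi_j(v)}\ge1-\frac a4.\tag{6}$$

**Step 2.** The product of two conjunctions of width at most $L$ is either zero or a conjunction of width at most $2L$. Each entry of $\widehat M$ therefore has error at most $W^2\tau$. Using $a\ge1/(2k)$, we obtain
$$\Delta:=\|\widehat M-M\|_{\mathrm{op}}\le2kW^2\tau=\frac{\varepsilon}{2^9k^4W}\le\frac{a\lambda}{8}.$$

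In particular, $\widehat M+\lambda I$ is invertible. Let $\widehat s_v$ be the score computed from $\widehat M$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives
$$|\widehat s_v-s_v|\le\frac{\Delta}{\lambda-\Delta}\le\frac a4.$$

By (6), every prefix of mass at least $\eta$ is retained. Every retained prefix satisfies $s_v\ge1-3a/4>k/(k+1)$. By (5), at most $k$ prefixes are retained. This completes the induction.

**Step 3.** The mass outside $K_n$ is at most $k\eta$. Each final identifier has magnitude at most $W$ on the whole cube. Hence, for $v\in K_n$,
$$|\widehat\pi(v)-\pi(v)|\le Wk\eta+W\tau.$$
It follows that
$$\|\widehat\pi-\pi\|_1\le k\eta+k^2W\eta+kW\tau\le\varepsilon.$$

Each iteration constructs at most $2k$ identifiers, makes at most $4k^2W^2$ queries, and inverts a matrix of order at most $2k$. This gives the stated complexity. ∎

### 8.7 Proof of Corollary 6.1

There are at most $(2n+1)^{2L}$ conjunctions of width at most $2L$. It suffices to estimate all of them within the tolerance $\tau$ of Theorem 5.1. Suppose we have $s$ records.

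In the first model, average $Q$ over the records that reveal all its variables. By the Chernoff bound, there are at least $\gamma s/2$ such records, except with probability $e^{-\gamma s/8}$. Conditional on such masks, Hoeffding's inequality bounds the probability of an error exceeding $\tau$ by $2e^{-\gamma s\tau^2}$.

In the second model, for an observed record $y$, use
$$\prod_{\ell\text{ in }Q}\frac{\ell(y)-(1-\rho)/2}{\rho}.$$
Independence of the flips on the variables of $Q$ makes this an unbiased estimate of $\pi(Q)$. Its magnitude is at most $\rho^{-2L}$. Its sample mean therefore has an error exceeding $\tau$ with probability at most $2e^{-s\tau^2\rho^{4L}/2}$.

In both cases, a union bound shows that $s=O(HL\tau^{-2}\log(2n/\delta))$ suffices. Only the estimates requested by Algorithm 2 need to be computed. ∎

### 8.8 Proof of Corollary 6.2

A conjunction of width at most $\log k$ expands into at most $k$ signed conjunctions that use only literals $x_i$. It likewise expands into at most $k$ that use only literals $1-x_i$. By Theorem 4.3, each identifier has either kind of expansion with at most $B$ terms, all of width at most $\log k$.

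**Part 1.** Write $p(x)=\sum_uf(u)\prod_{i:u_i=1}x_i$. For Boolean $x$,
$$p(x)=\sum_uf(u)\prod_{i:x_i=0}(1-u_i).$$
Take the identifiers of the support of $f$, expanded in literals $1-u_i$. Summing (1) against $f$ expresses each coefficient as a signed sum of at most $B$ values of $p$. Each of these values is taken at a point with at most $\log k$ zeros.

**Part 2.** Let $V$ consist of the zero vector and the membership vectors of the Venn regions. Expand $\psi_0$ in literals $x_i$. Its constant term is $\psi_0(0)=1$. Evaluated on membership vectors, $1-\psi_0$ is the required formula.

**Part 3.** Introduce one variable $x_a$ for each lattice element $a$, and set
$$p(x)=\sum_u\mu(u,\hat1)\prod_{a\not\le u}x_a.$$
Distinct elements $u$ give distinct monomials. For Boolean $x$, let $z$ be the join of the elements $a$ with $x_a=0$. The defining identity of the Möbius function gives
$$p(x)=\sum_{u\ge z}\mu(u,\hat1)=\mathbf 1[z=\hat1].$$
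Part 1 now bounds every coefficient, including $\mu(\hat0,\hat1)$, in magnitude by $B$. ∎
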